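# Coherent Decisions for Multiple Monte Carlo Tests with P-value Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping p-value buckets let a Monte Carlo test stop in bounded time, because a p-value inside an overlap may be reported on either side. In a table of $m$ tests, a hypothesis can therefore receive more stars than one with a smaller exact p-value. We ask what it costs to exclude this. We call a set of rejections *coherent* if it consists exactly of the p-values below some common threshold in the overlap. We assume independent Monte Carlo samples and a fixed overlap, and require an error probability of at most $\epsilon\le 1/4$ for all p-values.

We prove that order $m^2\log(1/\epsilon)$ samples are necessary in the worst case and suffice deterministically. As $m\to\infty$ and $\epsilon\to0$ at any relative rate, the minimax expected effort is asymptotic to $\kappa m^2\log(1/\epsilon)/\ell^2$, where $\ell$ is the length of the overlap on the arcsine scale. Here $\kappa=2\pi^2$ if the threshold must be reported, and $\kappa=4-2\sqrt2\,\pi\cot(\pi/\sqrt2)$ otherwise. If the threshold is reported and the p-values are drawn independently from a known density, continuous and positive near the overlap, then the optimal average effort is smaller by a factor of order $\log\min\{m,\log(1/\epsilon)\}$. We determine its leading constant as well.

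## 1 Introduction

Readers of a table of tests use significance stars in two ways: to compare each p-value with a threshold, and to compare the rows with each other. With exact p-values, both uses are justified. With p-values approximated by bootstrap or permutation sampling, each use needs its own guarantee.

Gandy, Hahn and Ding (2017) supply the first guarantee. They cover $[0,1]$ by intervals, called p-value buckets, and return a bucket that contains the exact p-value with high probability. They show that this is possible in bounded time precisely when the buckets overlap. However, separate runs resolve an overlap independently, so the resulting table need not be correct for *any* choice of thresholds.

Methods that reproduce the exact decisions at a prescribed level avoid this problem (Guo and Peddada, 2008; Gandy and Hahn, 2014). Their expected runtime is infinite if the p-values have a positive density at the threshold (Gandy, 2009; Hahn, 2018). Other methods aim at the result of a simulation of fixed size (Zhang et al., 2019) or at the validity of the tests (Fischer et al., 2024).

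Related bandit problems ask for the means below a given threshold (Locatelli et al., 2016) or for the largest gap between means (Katariya et al., 2019). For problems with several correct answers, Degenne and Koolen (2019) and Poiani et al. (2025) express the optimal effort through a max-min problem. Their results concern a fixed instance and a vanishing error probability. Quadratic costs, up to logarithms, are known for the replicable testing of many coins (Hopkins et al., 2024). That requirement differs from ours: it asks two runs to agree, whereas we ask one run to respect the order of the p-values.

This article asks whether the overlap can be used once for the whole table, by choosing one threshold inside it and deciding every hypothesis exactly at that threshold. To our knowledge, the cost of doing so has not been studied. We show that it can be done in bounded time, with an effort that is quadratic in the number of hypotheses and of optimal order. For a fixed overlap, we then find the leading constants in the worst case and, with the threshold reported, on average over a known continuous p-value density that is positive near the overlap. These asymptotics hold however the number of hypotheses grows as the error probability vanishes. The relative rate matters: in the average case it changes the order of the effort.

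Section 2 defines coherence and gives an algorithm with bounded runtime. Section 3 shows how to select and verify a favourable threshold. Section 4 contains the lower bounds and the sharp asymptotics, and Section 5 discusses limitations. The proofs are collected in Appendix A.

## 2 General algorithm

### 2.1 Setting

Consider $m\ge2$ hypotheses with unknown p-values $p=(p_1,\dots,p_m)\in[0,1]^m$. Hypothesis $i$ has a stream of Bernoulli$(p_i)$ samples, and all samples are independent. An algorithm chooses sequentially which stream to sample, possibly at random, and stops almost surely. It takes $N_i$ samples from stream $i$. Its *effort* is $\tau=\sum_iN_i$.

Fix $0<a<b<1$. We call $[a,b]$ the *overlap*; it corresponds to the two buckets $[0,b]$ and $(a,1]$. For $\epsilon\in(0,1/2)$, write
$$L=\log(1/\epsilon),\qquad M=\min\{m,L\},\qquad \theta(p)=2\arcsin\sqrt p,\qquad \ell=\theta(b)-\theta(a).$$
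All limits are taken as $M\to\infty$ with $a,b$ fixed.

### 2.2 Coherent decisions

Let $R_t(p)=\{i:p_i\le t\}$. We distinguish two types of answer.

- **Type 0.** The answer is a set $R$. It is correct if $R=R_t(p)$ for some $t\in[a,b]$. We then call $R$ *coherent*.
- **Type 1.** The answer is a pair $(R,t)$ with $t\in[a,b]$. It is correct if $R=R_t(p)$.

Equivalently, $R$ is coherent if $p_i\le b$ for $i\in R$, $p_j>a$ for $j\notin R$, and $p_i<p_j$ for all such $i,j$. The first two conditions say that each hypothesis is placed in a correct bucket. The third is the new requirement.

We consider algorithms whose resampling risk is uniformly bounded:
$$\mathbb P_p(\text{the answer is wrong})\le\epsilon\quad\text{for all }p\in[0,1]^m.\tag{1}$$

**Example 1.** Take any algorithm for a single hypothesis and the buckets $[0,b]$, $(a,1]$, with bounded runtime and risk at most $\epsilon$. Its probability of returning $[0,b]$ is continuous in the p-value, so it equals $1/2$ at some $p^*\in(a,b)$. Apply it separately to $m$ distinct p-values. As these approach $p^*$, the probability of a coherent result tends to $(m+1)2^{-m}$, however small $\epsilon$ is.

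### 2.3 The halving algorithm

Given a unit $h>0$, we work with the *positions* $x_i=(\theta(p_i)-\theta(a))/h$. Thresholds and sample proportions are transformed in the same way. The *cost* of $n$ samples is $nh^2$. In all limits, $h$ will be of order $1/m$.

The estimate $\hat x_i$ from $n$ samples satisfies (see Appendix A)
$$\mathbb P_p(|\hat x_i-x_i|>r)\le2\exp(-nh^2r^2/4).\tag{2}$$
An *$(r,\delta)$-estimate* uses $\lceil4\log(2/\delta)/(hr)^2\rceil$ fresh samples. It is *accurate*, meaning within $r$ of $x_i$, with probability at least $1-\delta$.

Take $h=\ell/m$. Start with the window $W=[0,m]$, with $k=m$, and with all hypotheses active. While $k\ge1$, carry out the following round.

1. Put $r=k^{3/4}/32$. Compute an $(r,\epsilon/(2k^2))$-estimate for each active hypothesis.
2. Remove the open middle interval of length $4r$ from $W$. Of the two remaining intervals, keep one that has the fewest estimates within distance $r$ as the new $W$.
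3. Deactivate each hypothesis whose estimate is further than $r$ from $W$. Label it *below* or *above* according to the side of its estimate. Replace $k$ by $k/2$.

Return the hypotheses labelled below, with the midpoint of $W$ as threshold. The geometric division of accuracy and risk between rounds follows the idea of median elimination (Even-Dar et al., 2006).

**Theorem 1.** *The halving algorithm is well defined, is of type 1 and satisfies (1). There is a universal constant $C$ such that $\tau\le Cm^2L/\ell^2$ on every sample path.*

**Example 2.** The extended buckets of Gandy et al. (2017) give the overlaps $[0.0005,0.002]$, $[0.008,0.012]$ and $[0.045,0.055]$. Their values of $\ell$ are approximately $0.045$, $0.040$ and $0.046$. Run the algorithm on each with risk $\epsilon/3$. With probability at least $1-\epsilon$, this produces an ordinary star table that is exactly correct for three reported thresholds. No intermediate ratings are needed.

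## 3 Selection and verification of a threshold

To attain the optimal constants, we select an answer from rough estimates and then verify it on fresh samples. This division of labour is due to Karnin (2016).

### 3.1 Selection

Verification is cheap if few positions are near the threshold. The next lemma finds a threshold at least as favourable as the midpoint of a gap in a lattice.

**Lemma 1.** *For real numbers $y_1\le\dots\le y_k$, let $t\in\{0,\dots,k\}$ minimize $\sum_{i\le t}(y_i-i+\frac12)$. Then no $y_i$ equals $t$. On each side of $t$, the distances $d_1\le d_2\le\cdots$ of the points from $t$ satisfy*
$$d_1+\dots+d_j\ge\tfrac12+\tfrac32+\dots+(j-\tfrac12)\quad\text{for every }j.$$

This is an interval counterpart of known polarization inequalities. Ambrus et al. (2013) proved that equally spaced points on a circle maximize the minimum of the inverse-square potential. Hardin et al. (2013) extended this to convex decreasing kernels. The constant $\kappa_1$ below corresponds to their inequality. We need the partial sums because the cost of a type 0 answer is not a potential.

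For a subset of the hypotheses and a window $W$, define correctness as in Section 2.2, with $W$ in place of the overlap. Positive numbers $s_i$ are *margins* for an answer at $y$ if the following holds. Whenever the answer is wrong for positions $x$, some set $S$ of at most two indices satisfies
$$\sum_{i\in S}(x_i-y_i)^2/s_i^2\ge1.$$
Define
$$\kappa_0=\sum_{n\ge1}\frac4{n^2-\frac12}=4-2\sqrt2\,\pi\cot\frac\pi{\sqrt2}\approx10.76,\qquad \kappa_1=\sum_{n\ge1}\frac4{(n-\frac12)^2}=2\pi^2\approx19.74.$$

**Lemma 2.** *Let $y\in\mathbb R^k$, $W=[0,k]$ and $e\in\{0,1\}$. There is an answer of type $e$ that has margins $s_i\in[\frac12,k]$ at $y$ with $\sum_i2/s_i^2\le\kappa_e$.*

### 3.2 Verification

Fix $\rho\in(0,1/3)$, and suppose an answer for $k$ hypotheses has margins $s_i$ at $y$. Estimate each $x_i$ from
$$n_i=\left\lceil\frac{2L}{(1-3\rho)^2h^2s_i^2}\right\rceil$$
fresh samples. Accept the answer if $|\hat x_i-y_i|\le\rho s_i$ for all $i$. The cost is at most
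$$(1-3\rho)^{-2}L\sum_i2/s_i^2+kh^2.\tag{3}$$

**Lemma 3.** *Suppose that the $s_i$, and the distances of the $y_i$ from the overlap, are bounded by a given sequence that is $o(m)$. For large $M$:*

1. *A wrong answer is accepted with probability at most $\epsilon/3$.*
2. *If $|x_i-y_i|\le\rho s_i/2$ for all $i$, the answer is rejected with probability at most $2k\exp(-\rho^2L/8)$.*

## 4 Computational effort

Let $T_e(m,\epsilon)$ be the infimum of $\sup_p\mathbb E_p\tau$ over algorithms of type $e$ satisfying (1). Clearly $T_0\le T_1$.

### 4.1 Lower bounds on the effort

Without coherence, (2) shows that $O(m\log(m/\epsilon)/\ell^2)$ samples place all hypotheses in correct buckets. Coherence forces quadratic growth.

**Theorem 2.** *For all $m\ge2$ and $\epsilon\in(0,1/2)$,*
$$T_0(m,\epsilon)\ge\frac{\min\{a(1-a),b(1-b)\}}{(b-a)^2}\left\lfloor\frac m2\right\rfloor^2(1-2\epsilon)\log\frac{1-\epsilon}\epsilon.$$

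Thus, for a fixed overlap and $\epsilon\le1/4$, the halving algorithm is optimal up to a constant factor.

Sharp constants need a finer argument. An algorithm can randomize over about $m$ correct sets. A change of measure aimed at one of them, in the manner of Lai and Robbins (1985), then loses $\log m$, which may exceed $L$. The next lemma avoids this loss by perturbing all hypotheses at once, each with small probability.

**Lemma 4.** *Fix $c,\gamma>0$ and a compact interval in $(0,1)$, and let $H$ be the set of hypotheses with p-values in that interval. Let $G\subset\mathbb R$ be nonempty, with $|G|$ and $\max_{u\in G}|u|$ at most $(\log M)^5$. Let $E$ be the event that $h^2\tau\le cL$ and that there exist $S\subseteq H$, $|S|\le2$, and $u_i\in G$ $(i\in S)$ such that:*

1. *shifting $x_i$ by $u_i$ for $i\in S$ makes the answer wrong, whatever the other positions are;*
2. $\sum_{i\in S}h^2N_iu_i^2/2\le(1-\gamma)L$.

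*Then $\mathbb P_p(E)\to0$, uniformly in $p$ and over algorithms satisfying (1).*

### 4.2 Worst-case expected effort

**Theorem 3.** *Fix the overlap and $e\in\{0,1\}$. As $m\to\infty$ and $\epsilon\to0$ at any relative rate,*
$$T_e(m,\epsilon)\sim\kappa_e\,\frac{m^2\log(1/\epsilon)}{\ell^2}.$$
*This is attained by algorithms with $\tau=O(m^2L/\ell^2)$ on every sample path.*

The lower bound comes from p-values that are equally spaced on the arcsine scale. Reporting the threshold raises the effort by the factor $\kappa_1/\kappa_0\approx1.83$.

### 4.3 Expected effort for random p-values

Now let $p_1,\dots,p_m$ be independent with density $f$. Let $T_f(m,\epsilon)$ be the infimum of the expected effort, averaged over $p$, among type 1 algorithms satisfying (1). The algorithm may depend on $f$, but (1) must still hold for every $p$.

**Theorem 4.** *Let $f$ be continuous and positive on a neighbourhood of the fixed overlap, and put $\nu=\min_{t\in[a,b]}f(t)^2t(1-t)$. As $m\to\infty$ and $\epsilon\to0$ at any relative rate,*
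$$T_f(m,\epsilon)\sim\frac{2\pi\nu\,m^2\log(1/\epsilon)}{\log\min\{m,\log(1/\epsilon)\}}.$$

For uniform p-values and $b\le1/2$, we have $\nu=a(1-a)$. When $m\ge L$, the effort grows like $L/\log L$, more slowly than the rate $L$ of a sequential test of two simple hypotheses. The reason is that a larger budget also pays for a longer search for an unusually sparse region of p-values, where verification is cheaper.

### 4.4 Application to the Bonferroni correction

Theorems 1 and 2 allow the overlap to depend on $m$. Let $\alpha,\delta\in(0,1/2]$ and $\epsilon\le1/4$, and take $[a,b]=[(1-\delta)\alpha/m,\alpha/m]$. A coherent set is then the exact Bonferroni rejection set at some level in $[(1-\delta)\alpha,\alpha]$. Since $\ell\ge\delta\sqrt{\alpha/m}$, the two theorems show that the optimal worst-case effort is $m^3L/(\alpha\delta^2)$ up to universal constants. No hypothesis remains undecided. If the exact p-values are valid, the familywise error rate is at most $\alpha+\epsilon$.

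## 5 Discussion

An overlap suffices to decide a whole table exactly and in bounded time. For a fixed overlap, the price of a common threshold is an effort that is quadratic, instead of nearly linear, in the number of hypotheses.

We have not optimized the constant in Theorem 1. Theorems 3 and 4 are limit statements, and the convergence in Theorem 4 may be slow. The lower bounds assume independent streams, so they do not cover resamples shared between hypotheses. Two questions remain open: the average effort when the threshold need not be reported, and the best constant in a deterministic bound on $\tau$.

## Appendix A: Proofs

Let $D(p,q)$ be the Kullback–Leibler divergence between Bernoulli distributions, and put $\Delta=\theta(p)-\theta(q)$. By Jensen's inequality,
$$D(p,q)\ge-2\log\left(\sqrt{pq}+\sqrt{(1-p)(1-q)}\right)=-2\log\cos(\Delta/2)\ge\Delta^2/4.$$
Chernoff's bound now gives (2).

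For $p,q$ in a fixed compact subinterval of $(0,1)$, Taylor expansion shows that $D(p,q)$ and the variance of the log-likelihood ratio of one sample are $O(\Delta^2)$. It also gives, uniformly,
$$D(p,q)=(1+o(1))\Delta^2/2\quad\text{as }\Delta\to0.\tag{4}$$
The value of $C$ may change from line to line.

### Proof of Theorem 1

The two intervals in step 2 have disjoint $r$-neighbourhoods. By induction, at most $k$ hypotheses are active, so none is active at the end.

A round replaces $|W|$ by $|W|/2-2r$, and hence lowers $|W|/k$ by $k^{-1/4}/8$. Let $K\ge1$. After all rounds with $k\ge K$,
$$\frac{|W|}k\ge1-\frac{K^{-1/4}}{8(1-2^{-1/4})}\ge1-0.8K^{-1/4}.\tag{5}$$
Taking $K=1$ shows that step 2 is always possible.

The probability of any inaccurate estimate is at most $\sum\epsilon/(2k)\le\epsilon$, where the sum is over rounds. If all estimates are accurate, every labelled position lies strictly on the indicated side of all later windows. The answer is then correct.

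The rounds with $k\ge K$ cost at most
$$\sum k\left(4096k^{-3/2}\log(4k^2/\epsilon)+h^2\right)\le CK^{-1/2}(L+\log2K)+2mh^2,\tag{6}$$
with $C$ universal. Take $K=1$, and use $L\ge\log2$ and $mh^2\le\pi^2$. ∎

### Proof of Lemma 1

Comparing the sum at $t$ with the sums at $t+j$ and $t-j$ gives
$$\sum_{n=1}^j(y_{t+n}-t)\ge\sum_{n=1}^j(n-\tfrac12),\qquad\sum_{n=1}^j(t-y_{t+1-n})\ge\sum_{n=1}^j(n-\tfrac12),$$
for $j\le k-t$ and $j\le t$, respectively. The case $j=1$ shows that $y_1,\dots,y_t$ lie strictly below $t$ and the other points strictly above. ∎

### Proof of Lemma 2

Order the points, take $t$ from Lemma 1, and put $R=\{i:y_i<t\}$. Consider one side of $t$, with distances $d_1\le\dots\le d_N$, and let $d_n^*=n-\frac12$.

Truncate the $d_n$ from above at a common level so that their sum becomes $N^2/2$. The partial sums are unchanged up to some index and linear afterwards. Since $j^2/2$ is convex, the $j$th partial sum is still at least $j^2/2$. The truncated vector is therefore majorized by $d^*$, so it equals $Pd^*$ for a doubly stochastic matrix $P$ (Hardy et al., 1952). In particular, $d\ge Pd^*$ componentwise.

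*Type 1.* On each side put $s=Pd^*$. Then $s_i\le|y_i-t|$, so these are margins for $(R,t)$. By convexity, each side contributes at most $\sum_n2/(d_n^*)^2\le\pi^2$ to $\sum_i2/s_i^2$.

*Type 0.* If $t\in\{0,k\}$, only one side is occupied. The preceding margins then suffice, because $\pi^2<\kappa_0$.

Otherwise put $s_n^*=(n^2-\frac12)^{1/2}$, and $s=Ps^*$ on each side. Convexity gives $\sum_i2/s_i^2\le\kappa_0$. Since $(n-1)(n'-1)\ge0$,
$$\|(s_n^*,s_{n'}^*)\|_2\le n+n'-1=d_n^*+d_{n'}^*.$$
Average this inequality using the matrices of the two sides. Convexity of the norm gives
$$\|(s_i,s_j)\|_2\le y_j-y_i\qquad(i\in R,\ j\notin R).\tag{7}$$
Also $s_n^*\le d_n^*+\frac12$ and $1\le t\le k-1$. Hence $s_i\le k-y_i$ for $i\in R$, and $s_j\le y_j$ for $j\notin R$.

If $R$ is wrong at $x$, then $x_i>k$, or $x_j\le0$, or $x_i\ge x_j$, for some $i\in R$, $j\notin R$. In the first two cases a single index satisfies the margin condition. In the third, the pair does, by (7) and the Cauchy–Schwarz inequality.

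In all cases, each $s_i$ is an average of numbers in $[\frac12,k]$. ∎

### Proof of Lemma 3

Put $u_i=\min\{1,|x_i-y_i|/s_i\}$. If the answer is wrong, some $S$ with $|S|\le2$ has $\sum_Su_i^2\ge1$. The triangle inequality then gives $\sum_S(u_i-\rho)_+^2\ge(1-2\rho)^2$.

By stochastic monotonicity of the binomial distribution, Chernoff's bound and (4),
$$\mathbb P_p(|\hat x_i-y_i|\le\rho s_i)\le\exp\left\{-(1-o(1))\,n_ih^2s_i^2(u_i-\rho)_+^2/2\right\}.$$
By independence, the probability of acceptance is at most
$$\exp\left\{-(1-o(1))L(1-2\rho)^2/(1-3\rho)^2\right\},$$
which is eventually below $\epsilon/3$. Part 2 follows from (2) with $r=\rho s_i/2$ and a union bound. ∎

### Proof of Theorem 2

We may assume $\sup_p\mathbb E_p\tau<\infty$. Let $n=\lfloor m/2\rfloor$, $b'\in(b,1)$ and $z_j=a+j(b'-a)/n$. Form $n$ pairs of hypotheses. Give pair $j$ the p-values $z_{j-1},z_j$, in an order determined by an independent fair sign $\sigma_j$. Give any remaining hypothesis the p-value 1.

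A coherent set splits exactly one pair and contains its smaller member. Let $J$ be the first pair split by the answer, with $J=1$ if there is none. Let $Z_j$ be the posterior log-odds of $\sigma_j=1$ on stopping. The posterior probability of a wrong answer is at least $q=1/(1+\exp|Z_J|)$. Hence $\mathbb Eq\le\epsilon$.

Since $D(p,p')\le(p-p')^2/(p'(1-p'))$, the divergence between the members of a pair is at most
$$d=\frac{(b'-a)^2}{n^2\min\{a(1-a),b'(1-b')\}}.$$
Each $\sigma_jZ_j$ is the log-likelihood ratio of the true order against the other. Wald's identity, followed by conditioning on the data, gives
$$d\,\mathbb E\tau\ge\sum_j\mathbb E(\sigma_jZ_j)=\mathbb E\sum_jZ_j\tanh(Z_j/2)\ge\mathbb E\left[(1-2q)\log\frac{1-q}q\right].$$
The last step keeps only the term $j=J$. The final function of $q$ is convex and decreasing on $(0,\frac12]$. Apply Jensen's inequality and let $b'\downarrow b$. ∎

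### Proof of Lemma 4

Interrupt the algorithm after $\lfloor cL/h^2\rfloor$ samples if it has not stopped. For $i\in H$ and $u\in G$, let $Z_{i,u}$ be the log-likelihood ratio of position $x_i+u$ against $x_i$, computed from the samples of stream $i$. Under $\mathbb P_p$, write
$$Z_{i,u}=-N_iD_{i,u}+Y_{i,u},$$
where $D_{i,u}$ is the corresponding divergence. The $Y_{i,u}$ are stopped martingales, orthogonal for different $i$. A bar will denote the average over $u\in G$.

With $U=(\log L)^5$,
$$\sum_{i,u}\mathbb E_pY_{i,u}^2\le CU^3L,\qquad\mathbb E_p\Big(\sum_i\bar Y_i\Big)^2\le CU^2L,\qquad\sum_iN_i\bar D_i\le CU^2L.$$
Let $E'$ be the part of $E$ on which $|\sum_i\bar Y_i|$ and all $|Y_{i,u}|$ are at most $L^{3/4}$. Chebyshev's inequality gives $\mathbb P_p(E\setminus E')=O(U^3L^{-1/2})\to0$.

Now perturb the positions in $H$ independently. With probability $\eta=L^{-1/2}$, shift a position by a uniform element of $G$; otherwise leave it unchanged. By (1), the error probability under this mixture is at most $\epsilon$. Change measure to $\mathbb P_p$. For each outcome in $E'$, retain only the perturbations that agree with its shifts $(u_i)_{i\in S}$. This gives
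$$\epsilon\ge\mathbb E_p\left[\mathbf 1_{E'}\prod_{i\in S}\frac{\eta\exp Z_{i,u_i}}{|G|}\prod_{i\in H\setminus S}\Big(1-\eta+\frac\eta{|G|}\sum_{u\in G}\exp Z_{i,u}\Big)\right].$$

On $E'$, the first product is at least $\exp\{-(1-\gamma)L-o(L)\}$, by (4). By Jensen's inequality, the second is at least
$$\exp\Big(\eta\sum_{i\in H\setminus S}\bar Z_i\Big)\ge\exp\{-\eta(CU^2L+3L^{3/4})\}=\exp\{-o(L)\}.$$
Therefore $\mathbb P_p(E')\le\exp\{-\gamma L+o(L)\}$. All these estimates are uniform in $p$ and in the algorithm. ∎

### Proof of Theorem 3

**Upper bound.** Take $h=\ell/m$. Fix $K\ge16$ and $\rho\in(0,1/6]$, and put $\lambda=1-K^{-1/4}$. To *restart* means to run the whole halving algorithm afresh, with risk $\epsilon/3$, and return its answer.

First run the halving algorithm with risk $\epsilon/3$ until $k<K$. Let $A$ be the active set. If $A$ is empty, return the answer as before. Otherwise, by (5), the window contains an interval $W'$ of length $\lambda|A|$.

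Compute $(\lambda\rho/4,1/L)$-estimates $y_i$ for $i\in A$, at cost $O(\log L)$. Restart if one of them is further than $K$ from the window. Otherwise apply Lemma 2, rescaled to $W'$. It gives an answer for $A$ with margins $s_i\in[\lambda/2,K]$ and $\sum2/s_i^2\le\kappa_e/\lambda^2$. Verify this answer. If it is accepted, add the hypotheses labelled below and stop. If not, restart.

An error requires a wrong label, a false acceptance or a wrong restart. Each has probability at most $\epsilon/3$ for large $M$, so (1) holds.

If all estimates before verification are accurate, then the $y_i$ lie within $K$ of the window and $|x_i-y_i|\le\rho s_i/2$. By Lemma 3, the probability of a restart therefore tends to zero, uniformly in $p$. A restart costs $O(L)$. By (3) and (6),
$$\sup_p\frac{h^2\mathbb E_p\tau}L\le\frac{\kappa_e}{\lambda^2(1-3\rho)^2}+CK^{-1/2}+o(1).$$
For large $M$, the cost on every path is at most a universal multiple of $L$. Let $K\to\infty$ and $\rho\to0$ sufficiently slowly.

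**Lower bound.** Fix an integer $K$. Let $\kappa_e^K$ be the sum of the first $K$ terms of the series for $\kappa_e$. Fix $c\in(0,\kappa_e^K)$ and $\beta\in(c/\kappa_e^K,1)$. Take
$$h=\ell/(m-2K),\qquad x_i=i-K-\tfrac12.$$
Every threshold in the overlap has at least $K$ positions on each side.

Consider an outcome with a correct answer and $h^2\tau\le cL$. Put $v_i=2L/(h^2N_i)\in(0,\infty]$, so that $\sum_i2/v_i\le c$. Call the $K$ largest positions in $R$ and the $K$ smallest outside $R$ the *neighbours*.

*Type 1.* For some $u\in[0,1]$, the two $n$th neighbours have distances $n-1+u$ and $n-u$ from $t$. By convexity, the sum of $2/(x_i-t)^2$ over the neighbours is at least $\kappa_1^K$. Since $c<\beta\kappa_1^K$, some neighbour has $(x_i-t)^2/v_i\le\beta$.

*Type 0.* We claim that $(x_j-x_i)^2\le\beta(v_i+v_j)$ for some neighbours $i\in R$, $j\notin R$. Suppose not. Let $w_n$ be $\beta$ times the mean of the $v_i$ of the two $n$th neighbours. Then $w_1+w_n\le n^2$ for $n\le K$, and in particular $w_1\le\frac12$. By convexity,
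$$c\ge4\beta\sum_{n\le K}\frac1{w_n}\ge4\beta\left(\frac1{w_1}+\sum_{n=2}^K\frac1{n^2-w_1}\right)\ge\beta\kappa_0^K.$$
The last step holds because the bracket decreases in $w_1\in(0,\frac12]$: its derivative is at most $-4+\sum_{n\ge2}(n^2-\frac12)^{-2}<0$. This contradiction proves the claim. The two positions can therefore be moved to a common point between them by shifts with
$$u_i^2/v_i+u_j^2/v_j=(x_j-x_i)^2/(v_i+v_j)\le\beta.$$

For either type, we have found at most two shifts, of size at most $2K$ and with $\sum u_i^2/v_i\le\beta$, that create a tie with the threshold or between the two sides. Extend each shift strictly past the tie to the next multiple of a small fixed $g>0$. The answer is now wrong whatever the other positions are. The sum increases by at most $(4Kg+g^2)c/2$, which is below $(1-\beta)/2$ for small $g$.

Lemma 4, with a fixed finite $G$ and $\gamma=(1-\beta)/2$, now gives $\mathbb P_p(h^2\tau\le cL)\le\epsilon+o(1)$. Hence $\liminf\ell^2T_e/(m^2L)\ge c$. Let $c\uparrow\kappa_e^K$ and then $K\to\infty$. ∎

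### Proof of Theorem 4

Put $\Lambda=\log M$, $Q=\Lambda^4$ and $h=1/(m\sqrt\nu)$. We must show that the optimal average cost is asymptotic to $2\pi L/\Lambda$.

Since $dp/d\theta=\sqrt{p(1-p)}$, the expected number of positions per unit length is
$$\mu=f(p)\sqrt{p(1-p)/\nu}.$$
Its minimum on the overlap is 1. Near the overlap, it changes by $o(1)$ over distances $o(m)$.

**Upper bound.** Fix $c>2\pi$, $\beta\in(2\pi/c,1)$ and $\rho\in(0,1/3)$. Put $w=M^\beta=o(m)$. Choose an interval $W$ of length $w$ in the overlap that contains a minimizer of $\mu$. In $W$, choose $\lfloor w/(2Q)\rfloor$ candidate thresholds spaced $2Q$ apart.

The function $\mu$ is bounded near the overlap, and there are only $m$ positions. Hence there is a constant $C_1\ge6$ such that, for all $r\ge w$, the expected number of positions within $4r$ of $W$ is at most $C_1r/2$.

Start with all hypotheses active, and define a restart as before.

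1. Let $r$ decrease through the numbers $2^jw$, from the smallest that is at least $m$ down to $w$. For each $r$, restart if more than $C_1r$ hypotheses are active. Otherwise compute $(r,\epsilon/(C_1r^2))$-estimates for them. Label and deactivate those whose estimate is further than $r$ from $W$.
2. Compute $(1,M^{-2})$-estimates $y_i$ for the at most $C_1w$ active hypotheses. Restart if one is further than $3w$ from $W$.
3. Choose a candidate $t$ with $\sum_i2/(y_i-t)^2\le c/\Lambda$, and restart if there is none. Verify $(\{i:y_i<t\},t)$ with margins $s_i=|y_i-t|$. On acceptance, add the hypotheses labelled below and stop. Otherwise restart.

The probability of an inaccurate estimate in step 1 is at most $2\epsilon/w$. The margins lie in $[\sqrt{2\Lambda/c},4w]$, so Lemma 3 applies. Thus (1) holds for large $M$.

Steps 1 and 2 cost $O(L/w+w\Lambda)=o(L/\Lambda)$. Verification costs at most $(1-3\rho)^{-2}cL/\Lambda+o(1)$. A restart costs $O(L)$, so it remains to show that its probability is $o(1/\Lambda)$.

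All estimates in steps 1 and 2 are accurate except with probability $O(1/M)$. When they are, every position left active after the round with radius $r$ lies within $2r$ of $W$. Chernoff's bound then shows that the remaining probability of a restart in these two steps is $O(\exp(-w))$. By Lemma 3, rejection after accurate estimates has probability $O(w\exp(-\rho^2L/8))$.

It remains to show that a suitable candidate exists. Choose $c_1\in(0,c)$ and $\mu_0>1$ with $2\pi\mu_0^2/c_1<\beta$. A Poisson variable with mean $\sqrt{\mu_0}\,m$ is at least $m$ except with probability exponentially small in $m$. Outside such an event, the positions within $2w$ of $W$ can therefore be coupled to form a subset of a Poisson process $\Pi$ on $\mathbb R$ with intensity $\mu_0$.

For $z>0$,
$$\int_{\mathbb R}\left(1-\exp(-2z/x^2)\right)dx=2\sqrt{2\pi z}.\tag{8}$$
Thus $\sum_{x\in\Pi}2/(x-t)^2$ has Laplace transform $\exp(-2\mu_0\sqrt{2\pi z})$. This is the law of $4\pi\mu_0^2/Z^2$ with $Z$ standard normal. The sum is therefore at most $c_1/\Lambda$ with probability $M^{-2\pi\mu_0^2/c_1+o(1)}$.

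Restricting to $|x-t|<Q$ decreases the sums and makes them independent for the $M^{\beta-o(1)}$ candidates. So, except with probability $o(1/\Lambda)$, some restricted sum is at most $c_1/\Lambda$.

Cover the $2w$-neighbourhood of $W$ by consecutive intervals of length $Q$. Except with probability $O(w\exp(-Q/3))$, each contains at most $2\mu_0Q$ points of $\Pi$. The active positions at distance at least $Q$ from a candidate then contribute $O(1/Q)$.

Hence some candidate has $\sum2/(x_i-t)^2\le(c_1+o(1))/\Lambda$, summed over active hypotheses. All these distances are then at least a constant times $\sqrt\Lambda$. Replacing $x_i$ by $y_i$ changes the sum by a factor $1+o(1)$, so the candidate qualifies in step 3. Finally, let $c\downarrow2\pi$ and $\rho\downarrow0$.

**Lower bound.** Fix $0<c<c'<2\pi$ and a type 1 algorithm satisfying (1). It suffices to show that $\mathbb P(h^2\tau\le cL/\Lambda)\to0$ under the joint law of $p$ and the samples.

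*Step 1: a cheap answer needs a sparse neighbourhood.* Let $F$ be the distribution function of $f$. The points $\xi_i=mF(p_i)$ are independent and uniform on $[0,m]$. Let $\zeta$ be the integer part of the reported threshold on this scale. For integers $n$, put
$$V(n)=\sum_{i:\,|\xi_i-n|\le Q}\frac2{(|\xi_i-n|+2)^2}.$$

Apply Lemma 4 conditionally on $p$, with $G$ the integers of absolute value at most $2Q+1$. An integer shift of size at most $|x_i-t|+1$ carries $x_i$ across $t$. Hence, for any fixed $\gamma>0$ and outside an event of probability $o(1)$, the inequality $h^2\tau\le cL/\Lambda$ implies
$$h^2N_i\ge\frac{2(1-\gamma)L}{(|x_i-t|+1)^2}\quad\text{whenever }|x_i-t|\le2Q.$$
If $|\xi_i-\zeta|\le Q$, then $\mu\ge1-o(1)$ gives $|x_i-t|+1\le(1+o(1))(|\xi_i-\zeta|+2)$. Summing over these $i$, with $\gamma$ small, yields $V(\zeta)\le c'/\Lambda$.

Now interrupt the algorithm before its cost exceeds $L$, reporting the threshold $a$ in that case. It remains to show that $\mathbb P(V(\zeta)\le c'/\Lambda)\to0$ for the interrupted algorithm.

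*Step 2: rare cells are hard to find.* This step resembles the bounds for searching among populations in Malloy et al. (2013). On the $\xi$ scale, consider cells of length $s\in[1,2\sqrt m]$, with disjoint interiors, that meet $[mF(a)-1,mF(b)]$. Condition on which hypotheses lie in which cell, and on the p-values of all other hypotheses. The points in the cells are then independent, each uniform in its cell.

For each cell $I$, let $B_I$ be an event determined by its points, with conditional probability $q_I\le q$. We claim that any cell $\hat I$ selected from the algorithm's data satisfies
$$\mathbb P(B_{\hat I})\le Cqs^2M.\tag{9}$$

A union bound gives $Cqm$, so it suffices to prove the bound $Cqs^2L$. Ignore cells with $q_I=0$. Let $Y_I$ be the final posterior probability of $B_I$. Then $Y_I/q_I$ is the likelihood ratio of the data under $\mathbb P(\cdot\mid B_I)$ against $\mathbb P$, and it has mean 1.

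The cells remain independent given the data. Conditioning on $B_I$ therefore changes the predictive distribution only for samples from $I$. For such a sample, both predictive success probabilities lie in the range of p-values of $I$, so their divergence is at most $Cs^2h^2$. Put $\phi(y)=y-1-\log y$. The chain rule for divergences gives
$$\sum_I\mathbb E\,\phi(Y_I/q_I)=\sum_I\mathbb E[-\log(Y_I/q_I)]\le Cs^2h^2\,\mathbb E\tau\le Cs^2L.$$
Since $\phi(y)\ge\max\{0,y/2-1\}$, we obtain $\mathbb P(B_{\hat I})=\mathbb EY_{\hat I}\le2q(1+Cs^2L)$. This proves (9).

*Step 3: the reported threshold lies in a well-filled cell.* Put $s_j=4Q2^j$. A cell of level $j$ is a closed interval of length $s_j$ whose left endpoint is a multiple of $s_j/2$. Each level consists of two families with disjoint interiors, so (9) applies to it with $C$ doubled.

Let $J$ be the first level with $s_J\ge\sqrt m$. As a function of $\zeta$, choose one cell of each level so that
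$$[\zeta-Q,\zeta+Q]\subseteq I_0\subseteq I_1\subseteq\dots\subseteq I_J.$$
Call a cell of length $s$ *full* if it contains at least $s-s^{3/4}$ points. By Chernoff's bound and a union bound, $I_J$ is full except with probability $O(m\exp(-m^{1/4}/2))$.

A cell of level $j+1$ contains three cells of level $j$. Given its count, each of their counts is binomial with success probability $1/2$. If it is full, their means are at least $s_j-2^{-1/4}s_j^{3/4}$. By Hoeffding's inequality, the conditional probability that it is full while one of the three is not is at most $3\exp(-\sqrt{s_j}/40)$. Thus (9) gives
$$\mathbb P(I_0\text{ is not full})\le o(1)+CM\sum_{j\ge0}s_j^2\exp(-\sqrt{s_j}/40).$$
This tends to zero because $\sqrt{s_0}=2(\log M)^2$.

*Step 4: full cells rarely contain a sparse neighbourhood.* Put $v=c'/\Lambda$ and $z=2\pi/v^2$. Condition on the membership of a full cell of level 0, and let $[n-Q,n+Q]$ lie in that cell. Markov's inequality applied to $\exp(-zV(n))$ gives
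$$\mathbb P(V(n)\le v)\le\exp\left\{zv-(1-s_0^{-1/4})\int_{-Q}^Q\left(1-\exp\frac{-2z}{(|x|+2)^2}\right)dx\right\}.$$
By (8), the integral is at least $2\sqrt{2\pi z}-4-4z/Q=4\pi/v-O(1)$. Also $zv=2\pi/v$ and $s_0^{-1/4}=O(1/\Lambda)$. The probability is therefore $O(M^{-2\pi/c'})$.

Take a union bound over the at most $s_0$ such integers $n$, and apply (9):
$$\mathbb P(I_0\text{ is full},\ V(\zeta)\le c'/\Lambda)\le Cs_0^3M^{1-2\pi/c'}\to0,$$
since $c'<2\pi$. Together with Step 3, this completes the proof. ∎
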